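# Writing on Dirty Paper with Deep Fades and its Connection to Hexagons and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the complex dirty paper channel in which input and interference are resized by a common fading coefficient that only the decoder knows. For the usual fading laws, Costa's scheme is asymptotically lossless at high signal-to-noise ratio (SNR). We show that no scheme keeps this property under strong interference and blockage, and we determine the loss. If the coefficients are i.i.d. and nonzero with probability $p\in(0,1)$, then, as the SNR and the interference-to-power ratio grow, the gap to the interference-free capacity converges to an explicit positive constant. A hexagonal lattice with a truncated Gaussian input attains this limit, whereas the loss of Costa's scheme diverges. If the fading is constant over blocks of $m$ symbols, the expansion of the limiting loss as $p\to1$ is governed by the optimal sphere-packing density in $2m$ dimensions.

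## I. Introduction

Our subject is the channel of Zhang, Kotagiri and Laneman [1],
$$Y_i=\sqrt{A_i}\,(X_i+S_i)+Z_i,\qquad i=1,\dots,n. \tag{1}$$
The noise is i.i.d. $\mathcal{CN}(0,N)$, the interference is i.i.d. $\mathcal{CN}(0,Q)$, and the input satisfies $\frac1n\sum|X_i|^2\le P$. Noise, interference and fading are independent. Only the encoder knows the interference, non-causally, and only the decoder knows the coefficients $A_i\ge0$. Two kinds of ergodic fading are treated:

- *Fast fading:* the $A_i$ are i.i.d., as in [1].
- *Block fading:* $A_i$ is constant over blocks of $m$ symbols and i.i.d. across blocks. Fast fading is the case $m=1$.

Let $\mathbf E[A]=1$, $\rho:=P/N$ and $\beta:=Q/P$. Rates are in nats per complex symbol. The capacity $C$ is at most the interference-free capacity $\bar C:=\mathbf E[\log(1+A\rho)]$.

Without fading, dirty paper coding (DPC) achieves $\bar C$ [2]. In [1] it is shown that the loss of DPC vanishes as $\rho\to\infty$ for a fixed fading density and fixed $\beta$. The loss is also found there to be small for Rayleigh, Rician and Nakagami fading, for all $\beta$. Later work optimizes the scheme, extends it to several antennas and gives lattice versions [3]–[5]. We know of no published upper bound on $C$ below $\bar C$. The converses in [6] concern a different model, in which only the interference fades.

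We prove that this robustness has a limit, and compute it. Fix a fading law with $\Pr[A>0]=p\in(0,1)$. For fast fading,
$$\lim_{\rho,\beta\to\infty}(\bar C-C)=p\log p+\min_{a>0}\Big[(1-p)\log a-\log\int_{\mathcal H_a}e^{-\pi|x|^2}dx\Big]>0, \tag{2}$$
where $\mathcal H_a$ is the centered regular hexagon of area $a$.

Section II reduces the loss to a geometric constant, with an error bound valid for every fading law. Section III evaluates the constant for fast fading. Section IV applies the reduction to block fading with rare blockage.

## II. Rate Loss under Deep Fades

### A. Some Preliminaries

Rescale so that $P=N=1$ and $Q=\beta$, and the gain is $\Gamma:=A\rho$. Regard a block as one letter, so that $X,S,Y,Z\in\mathbb C^m$.

*(1) Capacity formula:* We have
$$mC=\sup\,[I(U;Y|\Gamma)-I(U;S)], \tag{3}$$
over $(U,X,S)$ independent of $(\Gamma,Z)$ with $\mathbf E\|X\|^2\le m$. Achievability is the Gel'fand–Pinsker theorem [7] for general alphabets [8], used as in [1].

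The usual converse also applies. For a message $M$ sent over $b$ blocks, put $O_j:=(Y_j,\Gamma_j)$ and $U_j:=(M,O^{j-1},S_{j+1}^b)$. Csiszár's sum identity gives
$$I(M;O^b)\le\sum_jI(M,O^{j-1};O_j)=\sum_j[I(U_j;O_j)-I(U_j;S_j)].$$
All terms are finite because $I(U_j;O_j)\le I(X_j+S_j;Y_j|\Gamma_j)<\infty$. Fano's inequality and a time-sharing variable finish the argument.

*(2) Dithered quantization:* Let $[V]_L$ be the point of $L(\mathbb Z^{2m}+\Theta)$ nearest to $V$. Here $\Theta$ is uniform on the unit cube and independent of $(V,F)$, where $F$ is any side variable. By [9], the error $[V]_L-V$ is uniform on $[-L/2,L/2]^{2m}$ and independent of $(V,F)$, and
$$h([V]_L|F)=H([V]_L|\Theta,F)+2m\log L. \tag{4}$$
We also need
$$\mathbf E\|V-F\|^2\le m\sigma^2\ \Longrightarrow\ H([V]_L|\Theta,F)\le3m\sigma/L. \tag{5}$$
By (4), the entropy in (5) is at most $h(([V]_L-F)/L)$. Bound this by the cross-entropy with the product of the densities $(1+2b)^{-1}e^{-(|x|-1/2)_+/b}$. If $\vartheta$ is uniform on $[-\frac12,\frac12]$, then $\mathbf E(|x+\vartheta|-\frac12)_+\le x^2/2$. The cross-entropy is therefore at most $4mb+m\sigma^2/(2bL^2)$, and $b=\sigma/(2L)$ gives (5).

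*(3) The loss function:* For $p\in[0,1]$ define
$$m\,\ell_m(p):=\inf\Big\{pH(W)+pm\log\frac{\pi e\,\mathbf E\|S'-W\|^2}{m}+(1-p)\log|\Omega|-h(S')\Big\}. \tag{6}$$
The infimum is over cubes $\Omega\subset\mathbb C^m$ and pairs $(S',W)$ for which $S'$ has a density on $\Omega$, $W\in\mathbb C^m$ is discrete, and all terms are finite.

The expression in braces is scale invariant and affine in $p$. It is nonnegative at $p=0$ and $p=1$, and its infimum there is zero: take $W$ constant and $S'$ uniform or nearly Gaussian. Hence $\ell_m$ is nonnegative, concave and continuous on $[0,1]$. The uniform choice also gives $\ell_m(p)\le p\log(\pi e/6)<1$.

Let $\gamma$ be the probability measure with density $e^{-\pi\|x\|^2}$. Given finitely many distinct points $c_i$ and weights $v_i>0$, the *power diagram* of $\Omega$ consists of the sets $K_i\subset\Omega$ on which $v_ie^{-\pi\|x-c_i\|^2}$ is largest. These cells are convex polytopes that tile $\Omega$.

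**Lemma 1.** *Let $0<p<1$ and $q:=1/(1-p)$. Put*
$$\kappa_m:=\sup\frac1{|\Omega|}\sum_i\gamma(K_i-c_i)^q,$$
*over cubes $\Omega$, finite families of non-overlapping measurable sets $K_i\subset\Omega$, and points $c_i$. The supremum may be restricted to power diagrams, and*
$$\ell_m(p)=p\log p-\frac{1-p}m\log\kappa_m>0. \tag{7}$$

*Proof:* With $D:=\mathbf E\|S'-W\|^2$ we have
$$pm\log(\pi eD/m)\le\pi D+pm\log p, \tag{8}$$
with equality when $\pi D=pm$.

Given a family, let $z_i:=\gamma(K_i-c_i)$. Choose $i$ with probability proportional to $z_i^q$, put $W=c_i$, and give $S'$ the density $e^{-\pi\|x-c_i\|^2}/z_i$ on $K_i$. Then
$$h(S')-pH(W)-\pi D\ge(1-p)\log\sum z_i^q.$$
With (8), this proves "$\le$" in (7).

Conversely, scale any admissible pair so that (8) is an equality. Let $W$ take the distinct values $c_i$ with probabilities $w_i$, and put $f(x):=\sup_iw_i^pe^{-\pi\|x-c_i\|^2}$. Gibbs' inequality gives
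$$h(S')-pH(W)-\pi D\le h(S')+\mathbf E\log f(S')\le\log\int_\Omega f.$$
For finitely many indices, take the power diagram with weights $w_i^p$. Hölder's inequality gives $\int_\Omega f=\sum w_i^pz_i\le(\sum z_i^q)^{1-p}$. Monotone convergence handles infinitely many indices. This proves "$\ge$" using power diagrams only.

Finally, $\kappa_m$ is at most the maximum of $\gamma(B)^q/|B|$ over centered balls $B$. This maximum is attained, and Hölder's inequality gives $\gamma(B)<|B|^{1-p}p^{pm}$. Hence $\ell_m(p)>0$. ∎

### B. Bounds on the Loss

**Proposition 1.** *For any $m,\rho,\beta$ and any fading law, let $p:=\Pr[\Gamma>1]$ and $\epsilon:=\mathbf E[\min(\Gamma,1/\Gamma)]$. Then*
$$\ell_m(p)-13\,(\epsilon+1/\beta)^{1/3}\ \le\ \bar C-C\ \le\ \ell_m(p)+\epsilon. \tag{9}$$

*Discussion:*

(1) For a fixed fading law, $\epsilon\to0$ and $p\to\Pr[A>0]$ as $\rho\to\infty$. Thus $\bar C-C\to\ell_m(\Pr[A>0])$ when $\rho,\beta\to\infty$ at any relative speed. The error term in (9) serves this asymptotic purpose and is too large to be useful at moderate SNR.

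(2) An atom at zero is not essential. Under lognormal shadowing with $\log\Gamma\sim\mathcal N(c\sigma,\sigma^2)$, the probability $p$ depends only on $c$, and $\epsilon<1/\sigma$. As $\sigma,\beta\to\infty$, the average SNR diverges while the loss tends to $\ell_m(p)>0$. So no coding scheme can make the high-SNR result of [1] uniform over fading densities and interference powers.

(3) Costa's choice $U=X+\alpha S$, with $X\sim\mathcal{CN}(0,1)$ independent of $S$, has rate [1]
$$\mathbf E\Big[\log\frac{1+(1+\beta)\Gamma}{(1-\alpha)^2\beta\Gamma+1+\alpha^2\beta}\Big].$$
The integrand never exceeds $\log(1+\Gamma)$. If $|\alpha|\ge\frac12$, each blocked symbol loses at least $\log(1+\beta/4)$. If $|\alpha|<\frac12$ and $\beta\ge1$, the rate is at most $\log8$. Under blockage the loss of this scheme therefore diverges as $\rho,\beta\to\infty$, however $\alpha$ is chosen. In particular, the one-bit gap stated for $\alpha=1$ in [5, Cor. 1] requires a restriction on the fading law.

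(4) Erez, Shamai and Zamir [10] related *causal* precoding to entropy-constrained quantization, and the converse below borrows that viewpoint. Their quantization problem corresponds to the degenerate limit $p\to0$ of (6), in which $S'$ is forced to be uniform.

*Proof of Proposition 1:* For achievability, take a pair $(S',W)$ from (6), independent of $S$ and scaled so that $\mathbf E\|S'-W\|^2=m$. Let $\Lambda$ be a lattice with fundamental cell $\Omega$, and put
$$X:=W-S',\qquad U:=(S-S')\bmod\Lambda. \tag{10}$$
Then $I(U;S)=h(U)-h(S')$ and $h(U)\le\log|\Omega|$. When $\Gamma=g>1$ we have $U=(Y/\sqrt g-W-Z/\sqrt g)\bmod\Lambda$, so
$$h(U|Y,\Gamma=g)\le H(W)+m\log(\pi e/g).$$
Discarding the other outputs, (3) and (6) give $C\ge\mathbf E[\log\Gamma;\Gamma>1]-\ell_m(p)$. Since $\bar C-\mathbf E[\log\Gamma;\Gamma>1]\le\epsilon$, the upper bound in (9) follows.

For the converse we may assume $0<p<1$ and $\beta\ge1$, since otherwise $C\le\bar C$ suffices. Take $(U,X)$ in (3) with $I(U;S)<\infty$. Put $V:=X+S$ and $T:=[S]_L$, with $L$ chosen later.

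*Strong states.* For $g>1$ let $V_g:=V+Z/\sqrt g$ and $W:=[V_g]_\delta$, with $\delta:=g^{-1/6}$ and a second, independent dither. Then $\mathbf E\|S-W\|^2\le mD_g$, where
$$D_g:=1+1/g+\delta^2/6\le1+\tfrac76g^{-1/3}.$$
Let $F$ consist of $U$ and both dithers. Given $(F,T)$, the vector $S$ lies in a cube of side $L$ and $W$ is discrete. So (6) and Jensen's inequality give
$$h(S|F,T)\le pH(W|F,T)+(1-p)2m\log L+pm\log(\pi eD_g)-m\ell_m(p).$$
We have $h(S|U)=h(S|F,T)+H(T|F)$. Two applications of (5) give
$$H(W|F,T)=H(W|F)-H(T|F)+H(T|W,F)\le H(W|F)-H(T|F)+\frac{9m}{2L},$$
$$H(W|F)\le I(V;V_g|U)+H(W|V,F)\le h(V_g|U)-m\log(\pi e/g)+3mg^{-1/3}.$$
Combining these with (4) yields
$$h(S|U)-p\,h(V_g|U)-(1-p)h(T|U)\le m\Big[p\log g-\ell_m(p)+\frac{25p}{6g^{1/3}}+\frac9{2L}\Big]. \tag{11}$$
The powers per symbol of $V_g$ and $T$ are at most $(\sqrt\beta+1)^2+1$ and $\beta+L^2/6$. The Gaussian maximum-entropy bound gives
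$$p\,h(V_g)+(1-p)h(T)-h(S)\le m\Big[\frac4{\sqrt\beta}+\frac{L^2}{6\beta}\Big]. \tag{12}$$
The left sides of (11) and (12) add up to $pI(U;V_g)+(1-p)I(U;T)-I(U;S)$.

*Weak states.* For $g\le1$,
$$I(U;Y|\Gamma=g)\le I(U;T)+h\big(\sqrt g(V-T)+Z\big)-h(Z)\le I(U;T)+m\Big[\log(1+g)+\frac{gL^2}6\Big]. \tag{13}$$

Average the sum of (11) and (12) over the law of $\Gamma$ given $\Gamma>1$, and integrate (13) over $\{\Gamma\le1\}$. Since $\mathbf E[\Gamma^{-1/3};\Gamma>1]\le\epsilon^{1/3}$, we obtain
$$C\le\bar C-\ell_m(p)+\frac{25}6\epsilon^{1/3}+\frac9{2L}+\frac4{\sqrt\beta}+\frac{L^2}6\Big(\epsilon+\frac1\beta\Big).$$
The choice $L=(\epsilon+1/\beta)^{-1/3}$ completes the proof. ∎

## III. Fast Fading Case

Now let $m=1$ and write $z(a):=\gamma(\mathcal H_a)$. In this section $n$ denotes a number of sides.

**Proposition 2.** *For every $p\in(0,1)$ we have $\kappa_1=\max_{a>0}z(a)^q/a$. Consequently $\ell_1(p)$ equals the right side of (2), and (2) holds.*

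The analysis of (10) applies to any fundamental cell of a lattice. The limit (2) is therefore attained by $U=(X+S)\bmod\Lambda$, where $\Lambda$ is hexagonal and $X$ is a Gaussian truncated to the Voronoi cell of $\Lambda$, independent of $S$. Modulo precoding with shaped inputs is a known technique; see [11] for scalar lattices without fading. What is proved here is that no code does asymptotically better.

Numerically, $\ell_1(p)\approx0.030,\ 0.105,\ 0.109,\ 0.062$ at $p=0.1,\ 0.5,\ 0.6,\ 0.9$.

### A. Background Overview

We use two classical facts [12], [13].

- *Moment lemma:* If $f$ is nonincreasing, then among convex $n$-gons $K$ of a given area, $\int_Kf(|x|)\,dx$ is largest for the regular one centered at the origin.
- *Euler bound:* If a square is tiled by finitely many convex polygons, their average number of sides is at most six.

The standard way to combine them is to prove an inequality for one cell that is affine in its area and its number of sides [13]. When cells carry unequal weights, such inequalities typically fail for very small cells. For quadratic costs, [14] and [15] overcome this in a range of parameters by bounding the cell sizes of a minimizer from below.

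Our kernel is Gaussian, and all $q>1$ must be covered. We delete the small cells and let the others absorb their area. This requires a one-cell inequality that gives partial credit for the absorbed area.

### B. One-Cell Case

If a centered regular $n$-gon has an inscribed disk of area $s$, and $\tau=\pi/n$, then the integral of $f(\pi|x|^2)$ over it is
$$\frac1\tau\int_0^\tau\int_0^{s\sec^2\theta}f(v)\,dv\,d\theta. \tag{14}$$
For $\mathcal H_a$ we have $s=\pi a/(2\sqrt3)$. Put $t:=s/3$ and $\phi(y):=e^{-y}-1+y$, and define $u$, $d$ and $\eta(a)$ by
$$e^{-u}=\int_0^1e^{-s-t\xi^2}d\xi,\qquad d=\frac6\pi\int_0^{\pi/6}\phi(s\sec^2\theta-u)\,d\theta,\qquad\eta(a)=\frac{\phi(s+t-u)-d}6 .$$
Then $s<u<s+t$, and (14) gives
$$e^uz(a)-a=\phi(-u)-d. \tag{15}$$

**Lemma 2.** *Let $K$ be measurable with $\gamma(K)=z(a)$. Then $|K|\ge a-3\eta(a)$. If moreover $K$ lies in a convex $n$-gon $K'$ and $y_0\ge t$, then*
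$$|K'|-e^{-y_0}|K'\setminus K|\ge a+\eta(a)\big[6-n+\mu_n(n-6)^2\big],\qquad\mu_n:=\frac{2(n+3)}{3n^2}. \tag{16}$$

*Proof:* Fix $y_0\ge t$. Define $\phi_*$ by $\phi_*(0)=0$ and $\phi_*'(y)=1-\max(e^{-y},e^{-y_0})$. Its derivative is concave and nondecreasing, and $\phi_*=\phi$ on $(-\infty,y_0]$. With $u$ fixed, put
$$J(\tau):=\min_{\sigma\ge0}\int_0^\tau\phi_*(\sigma\sec^2\theta-u)\,d\theta,\qquad0\le\tau\le\pi/3.$$

*Step 1: $J$ is a convex function of $\tau^3$.* For $\tau>0$, the substitution $\tan\theta=\xi\tan\tau$ shows that the derivative in $\sigma$ is
$$\tan\tau\int_0^1\phi_*'(\sigma-u+\sigma\xi^2\tan^2\tau)\,d\xi.$$
So the minimizer is unique and lies in $(0,u)$. Write $r:=\sigma\tan^2\tau$ and $u-\sigma=br$. Then
$$\int_0^1\phi_*'\big(r(\xi^2-b)\big)\,d\xi=0,\qquad u=r(\cot^2\tau+b). \tag{17}$$

The first equation determines $b=b(r)\in(0,1)$, with three properties:

- $rb(r)$ is nondecreasing, because $\phi_*'$ is nondecreasing.
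- $b(r)$ is nonincreasing, because concavity makes $\phi_*'(ry)/r$ nonincreasing in $r$ for each $y$.
- $b\le1/3$, by Jensen's inequality.

By the second equation and the first property, $r$ increases with $\tau$. Hence $b$ is nonincreasing in $\tau$.

For fixed $b\le1/3$, the function $\tau^2(\cot^2\tau+b)$ is nonincreasing on $(0,\pi/3]$. Indeed, with $v=\tan\tau$, its derivative is nonpositive provided that
$$\arctan v\ge\frac{v(1+v^2/3)}{1+v^2}.$$
The difference of the two sides vanishes at $0$ and has derivative $v^2(1-v^2/3)/(1+v^2)^2\ge0$.

It follows from (17) that $r/\tau^2$ is nondecreasing. The envelope theorem gives $J'(\tau)=\phi_*(r(1-b))$, and $\phi_*(y)/y$ is nondecreasing for $y>0$. So $J'(\tau)/\tau^2$ is nondecreasing, as claimed.

*Step 2: the tangent at the hexagon.* At $\tau=\pi/6$ the minimizer is $\sigma=s$, by the definition of $u$ and because $s+t-u<y_0$. Thus $J(\pi/6)=\pi d/6$, and $J'(\pi/6)=\Pi:=6\eta+d$. Step 1 gives
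$$J(\tau)\ge\frac\pi6\Big[d+\frac\Pi3\Big(\big(6\tau/\pi\big)^3-1\Big)\Big].$$
At $\tau=0$ this says $d\le\Pi/3$, that is, $d\le3\eta$. At $\tau=\pi/n$, with $d_n:=J(\tau)/\tau$, it rearranges to
$$d_n-d+\eta(n-6)\ge\Pi\,\frac{(n-6)^2(n+3)}{9n^2}\ge\eta\,\mu_n(n-6)^2. \tag{18}$$

*Step 3: conclusion.* The positive part of $e^{u-\pi|x|^2}-1$ has integral $\phi(-u)$. Hence $e^u\gamma(K)-|K|\le\phi(-u)$, and (15) gives $|K|\ge a-d\ge a-3\eta$.

Next, the moment lemma and (14) give
$$e^u\gamma(K)+e^{-y_0}|K'\setminus K|-|K'|\le-\int_{K'}\phi_*'(\pi|x|^2-u)\,dx\le\phi(-u)-d_n.$$
Together with (15) and (18), this is (16). ∎

The coefficient $\eta(a)$ varies from cell to cell, while the Euler bound needs a common one. The next two lemmas supply it.

**Lemma 3.** *With $\omega(a):=az'(a)/z(a)$,*
$$1\le\frac{a\eta'(a)}{\eta(a)}\le\frac73,\qquad0<\eta(a)\le\frac a{27}\cdot\frac{2t}{3+2t},\qquad\frac{d\log\omega}{ds}\le-\frac49 .$$

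*Proof:* Let $\mathbf E_t$ denote expectation for the density proportional to $e^{-t\xi^2}$ on $[0,1]$, and let $R:=\xi^2$. Integrating by parts in the definition of $d$, and substituting $\tan\theta=\xi/\sqrt3$, gives
$$\eta(a)=\frac a9M(t),\qquad M(t):=\mathbf E_0\chi(R)-\mathbf E_t\chi(R),\qquad\chi(w):=\sqrt{3w}\arctan\sqrt{w/3}.$$
On $[0,1]$ we have $\frac34\le\chi'\le1$. So $M'(t)=\mathrm{Cov}_t(\chi(R),R)$ lies between $\frac34\mathrm{Var}_tR$ and $\mathrm{Var}_tR$.

The derivative of $\mathrm{Var}_tR$ is minus the third central moment of $R$. That moment is nonnegative because $R$ has a nonincreasing density. To see this, let $\bar R$ be the mean. The function $\Pr[R>\bar R+y]-\Pr[R<\bar R-y]$ is nondecreasing on $(0,\bar R)$, is nonnegative afterwards, and has integral zero. Its integral against $3y^2$ is therefore nonnegative.

Consequently
$$0\le tM'(t)\le\int_0^t\mathrm{Var}_vR\,dv\le\tfrac43M(t),$$
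which proves the first claim.

Also $0<M(t)\le\frac13-\mathbf E_tR$. Integration by parts gives
$$\int_0^1e^{-t\xi^2}d\xi=e^{-t}+2t\int_0^1\xi^2e^{-t\xi^2}d\xi\le(3+2t)\int_0^1\xi^2e^{-t\xi^2}d\xi.$$
So $\mathbf E_tR\ge1/(3+2t)$, which proves the second claim.

By (14), $dz/ds$ is proportional to $F(s):=\int_0^1e^{-s(1+\xi^2/3)}d\xi$, and $-F'/F=1+\frac13\mathbf E_tR\in[1,\frac{10}9]$. Since $1/\omega=\int_0^1F(vs)\,dv/F(s)$ and $F$ decreases,
$$-\frac{d\log\omega}{ds}\ge1-\frac{10}9\cdot\frac{\int_0^1vF(vs)\,dv}{\int_0^1F(vs)\,dv}\ge1-\frac59.\qquad∎$$

Since $z(a)\le\min(a,1)$, the ratio $z(a)^q/a$ attains its maximum $\kappa$ at some $a_0$. Let $s_0$ be the corresponding value of $s$, and fix
$$\eta_0:=\eta(a_0),\qquad k:=4s_0/9,\qquad y_0:=5k/4 .$$

**Lemma 4.** *Let $\gamma(K)=z(a)$ and $x:=a/a_0$.*

*(i) If $x\le1/9$, then $\gamma(K)^q/\kappa\le e^{-y_0}|K|$.*

*(ii) If $x>1/9$ and $K$ lies in a convex $n$-gon $K'$, then*
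$$\gamma(K)^q/\kappa+e^{-y_0}|K'\setminus K|\le|K'|+\eta_0(n-6).$$

*Proof:* Write $z(a)^q/\kappa=ae^{-G}=a-\psi$. Then $G,\psi\ge0$, and both vanish at $a_0$. Moreover $x\,dG/dx=1-q\omega(a)$ and $q\omega(a_0)=1$. Put
$$B(v):=\frac{a_0kv^2}{2+kv},\qquad f(x):=x-1-\log x.$$

For $x\le1$, Lemma 3 gives $q\omega\ge1+k(1-x)$. For $x\ge1$ it gives $d\psi/da=1-q\omega e^{-G}\ge1-e^{-k(x-1)}$. Integrate these bounds and use $\phi(y)\ge y^2/(2+y)$ for $y\ge0$. Together with the bound on $\eta$ in Lemma 3, this yields
$$G\ge kf(x)\ \ (x\le1),\qquad\psi\ge B(x-1)\ \ (x\ge1),\qquad\eta(a)\le B(x)/27. \tag{19}$$

For (i), Lemma 2 and (19) give
$$|K|\ge a\Big(1-\frac{kx}{9(2+kx)}\Big)\ge ae^{-kx/18}.$$
The claim follows because $f(x)-x/18\ge\log9-\frac89-\frac1{162}>\frac54$.

For (ii), put
$$\lambda:=\frac{\eta(a)}{\eta_0},\qquad\Psi:=\frac\psi{\eta_0},\qquad\mathcal E:=\frac{|K'|-e^{-y_0}|K'\setminus K|-a}{\eta_0}.$$
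We must show
$$\Psi+\mathcal E+n-6\ge0. \tag{20}$$
By Lemma 3, $\lambda$ lies between $x$ and $x^{7/3}$. By Lemma 2, $\mathcal E\ge-3\lambda$ always. If $x\le5/3$, then $t\le y_0$, so we also have $\mathcal E\ge\lambda[6-n+\mu_n(n-6)^2]$.

*Case 1: $x\ge5/3$.* Here $x\le\frac52(x-1)$ and $1\le\frac32(x-1)$. The function $B$ increases, and $B(cv)\le c^2B(v)$ for $c\ge1$. Hence
$$3\eta(a)+3\eta_0\le\frac{B(x)+B(1)}9\le\frac{34}{36}B(x-1)\le\psi.$$
Thus $\Psi\ge3\lambda+3$, which gives (20).

*Case 2: $1\le x\le5/3$.* Since $\lambda\ge1$, (20) holds for $n\le6$. With $v:=x-1$, we have $\lambda\le1+\frac73v+2v^2$. Also $\Psi\ge27v^2$, because $B(v)\ge v^2B(1)$.

- If $n=7$, then $\mathcal E\ge-\frac78\lambda$. The left side of (20) is at least $25v^2-\frac{49}{24}v+\frac18>0$.
- If $n\ge8$, then $\mu_n(n-6)\ge\frac15$, so $\mathcal E\ge-c\lambda$ with $c:=\min(3,\frac45(n-6))$. The left side of (20) is at least
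$$27v^2-c(\lambda-\tfrac54)\ge\min\big(27v^2,\ 21v^2-7v+\tfrac34\big)\ge0.$$

*Case 3: $1/9<x\le1$.* Since $\lambda\le1$, (20) holds for $n\ge6$. For $j:=6-n\in\{1,2,3\}$ it suffices to prove
$$\Psi+\lambda\mu_nj^2\ge j(1-\lambda). \tag{21}$$
From (19) and $1-e^{-G}\ge G/(1+G)$ we get
$$\Psi\ge27x\min(2f(x),1)\ge27x(1-x)^2.$$

- On $(\frac19,\frac14]$ we have $2f\ge1$, and on $[\frac14,\frac12]$ we have $27x(1-x)^2\ge\frac{27}8$. In both ranges $\Psi\ge3$, so (21) holds.
- On $[\frac12,\frac23]$ we have $\Psi\ge2$, which settles $j\le2$. For $j=3$ we need $2+4\lambda\ge3-3\lambda$, which holds because $\lambda\ge2^{-7/3}>\frac17$.
- On $[\frac23,1]$ we have $x\lambda\ge(2/3)^{10/3}>\frac14$ and $\mu_n\ge\frac{16}{75}$. By the arithmetic–geometric mean inequality, the left side of (21) is at least $\frac{12}5j(1-x)$. The right side is at most $\frac73j(1-x)$. ∎

### C. General Case

*Proof of Proposition 2:* Filling a large square with translates of $\mathcal H_{a_0}$ shows that $\kappa_1\ge\kappa$.

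For the reverse inequality, Lemma 1 lets us take a power diagram $\{K_i\}$ of a square $\Omega$. Put $z_i:=\gamma(K_i-c_i)$, and call $i$ *small* if $z_i\le z(a_0/9)$. If all indices are small, Lemma 4(i) gives $\sum z_i^q\le\kappa|\Omega|$.

Otherwise, delete the small indices and form the power diagram of the remaining points with the same weights. Its cells $K_i'\supset K_i$ are convex $n_i$-gons that tile $\Omega$. The areas $|K_i'\setminus K_i|$ add up to the total area of the small cells. Lemma 4 and the Euler bound now give
$$\sum_i\frac{z_i^q}\kappa\le\sum_{i\text{ not small}}\Big[\frac{z_i^q}\kappa+e^{-y_0}|K_i'\setminus K_i|\Big]\le\sum_{i\text{ not small}}\big[|K_i'|+\eta_0(n_i-6)\big]\le|\Omega|.$$
Hence $\kappa_1=\kappa$. Equation (2) follows from (7) and Proposition 1. ∎

## IV. Application to Block Fading with Rare Blockage

For $m\ge2$, Proposition 1 still identifies the limiting loss as $\ell_m(p)$, but we do not have a closed form for it. We can determine it asymptotically when blockage is rare. Let $\Delta_{2m}$ be the optimal density of a packing of congruent balls in $\mathbb R^{2m}$.

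**Proposition 3.** *For fixed $m$, as $p\to1$,*
$$\ell_m(p)=(1-p)\Big[\log\log\frac1{1-p}-1-\frac1m\log\big(m!\,\Delta_{2m}\big)+o(1)\Big]. \tag{22}$$

The capacities of (1) with coherence length $m$ thus determine $\Delta_{2m}$. Evaluating $\ell_m$ for general $m$ would therefore include finding the sphere-packing constant in every even dimension.

The $E_8$ and Leech lattices give $\Delta_8=\pi^4/384$ [16] and $\Delta_{24}=\pi^{12}/12!$ [17]. The constant term inside the brackets in (22) is accordingly $-\log(\pi e/2)$ for $m=4$ and $-\log(\pi e)$ for $m=12$.

*Proof of Proposition 3:* By (7), and since $p\log p=-(1-p)(1+o(1))$, it suffices to show that
$$\kappa_m\sim\frac{m!\,\Delta_{2m}}{(\log q)^m}\qquad\text{as }q\to\infty.$$
A ball of radius $r$ with $\pi r^2=v$ has volume $v^m/m!$. Fix $\delta\in(0,1)$.

For the lower bound, pack a large cube with balls for which $v=(1+\delta)\log q$, at a density arbitrarily close to $\Delta_{2m}$. Each ball, centered at the origin, has Gaussian measure
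$$z=1-e^{-v}\sum_{j<m}\frac{v^j}{j!}=1-o(1/q).$$
So $z^q\to1$, and $\kappa_m\ge(1-o(1))\,m!\,\Delta_{2m}/v^m$.

For the upper bound, take a power diagram of a cube $\Omega$, and let $\pi r^2=(1-\delta)\log q$. Consider first the cells $K_i$ that contain the ball of radius $r$ about $c_i$. Repeating $\Omega$ periodically turns these balls into a packing of space. So there are at most $m!\,\Delta_{2m}|\Omega|/(\pi r^2)^m$ such cells, and each contributes at most one to $\sum z_i^q$.

Any other cell is convex, so it lies in a half-space $\{x:\langle x-c_i,\mathbf e\rangle\le r\}$ for some unit vector $\mathbf e$. For large $q$ this gives
$$1-z_i\ge e^{-\pi(r+1)^2}\ge q^{-1+\delta/2}.$$
Since $z_i^q\le|K_i|z_i^{q-1}$, these cells together contribute at most
$$|\Omega|\exp\big(-(q-1)q^{-1+\delta/2}\big)=|\Omega|\cdot o\big((\log q)^{-m}\big).$$
Letting $\delta\to0$ completes the proof. ∎
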